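# Design-Based Bandits Under Network Interference: The Exact Frontier Between Regret and Statistical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment on a network must play inferior treatments in order to measure their effects, and pays for this in regret. For adversarial (design-based) outcomes and $M$ exposure super arms, Wang et al. (2025) showed that the optimal product of estimation error and root regret is of order $\sqrt M$, up to logarithmic factors. We determine the trade-off together with its leading constant. For $M\ge3$, horizon $T$ and regret budget $\sqrt{MT}\ll B\le T$, the minimax error for the average treatment effect is

$$(1+o(1))\sqrt{\frac2\pi\max\Big\{\frac{8(M-1)}{27B},\ \frac{M}{2T}\Big\}},$$

uniformly in $M$ and in the network. If the horizon is unknown and the budget grows as $T^{1-\alpha}$, the squared error increases by exactly the factor $1/(1-\alpha^2)$. We also find the exact asymptotic width of the narrowest confidence sequence. The upper bounds come from an algorithm, `Track-N-CS`, whose guarantees hold in finite samples for all bounded outcomes.

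## 1 Introduction

Under network interference, the outcome of a unit depends on the treatments given to other units (Leung, 2022). When an experiment on a network runs for many rounds, the experimenter has three objectives: (i) small cumulative regret, (ii) intervals for the average treatment effect (ATE) that remain valid under continuous monitoring, and (iii) an accurate final estimate of the ATE. The first discourages playing inferior arms, and the other two require it.

Wang et al. (2025) studied this conflict for arbitrary bounded outcomes, after reducing the action space to $M$ exposure super arms. Writing $\mathcal R_\nu$ and $e_\nu$ for the regret and estimation error on instance $\nu$, they proved $\max_\nu\sqrt{\mathcal R_\nu}\,e_\nu=\Omega(\sqrt M)$. The constant in their proof decays with the number of units. Their algorithm `EXP3-N-CS` attains $\tilde O(\sqrt M)$ and has an asymptotic confidence sequence (CS), under an assumption on the growth of the variance.

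These rates do not say how much regret a given accuracy costs. Nor do they say whether uniform exploration is efficient, or whether an unknown horizon has a price. We answer these questions as follows.

- We determine the Pareto frontier between regret and estimation error with its exact constant (Theorem 4.1). For $M\ge3$ and under a mild consistency requirement, the optimal value of the product above is asymptotically $\sqrt{16(M-1)/(27\pi)}$ (Proposition 4.2).
- We determine the exact frontier for an unknown horizon, both for estimation error and for CS width (Theorem 4.3).
- We give an algorithm that yields the matching upper bounds. Its regret and error bounds contain no logarithms, and its CS is non-asymptotic and needs no variance assumption (Theorems 5.2 and 5.3).
- We show that mixing in uniform exploration, as `EXP3-N-CS` does, needs at least $27/16$ times the optimal regret for the same accuracy, whichever estimator is used (Proposition 4.4).

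| Paper | Outcomes | Trade-off with regret | Continual inference |
|---|---|---|---|
| Simchi-Levi and Wang (2023) | stochastic | rate | none |
| Ma et al. (2026) | stochastic | up to constants | none |
| Liang and Bojinov (2023) | adversarial | no lower bound | asymptotic CS |
| Wang et al. (2025) | adversarial | up to logarithms | asymptotic CS |
| **This paper** | adversarial | exact constant | non-asymptotic CS, exact constant |

Section 2 discusses earlier work and Section 3 gives the model. Section 4 states the frontiers, and Section 5 presents the CS and the algorithm. All proofs are in the appendices.

## 2 Related Work

**Experiments under network interference.** Agarwal et al. (2024) and Jia et al. (2024) study regret minimization with interference. The reduction to exposure super arms, called `MAB-N`, is due to Zhang and Wang (2024). We use its design-based formulation from Wang et al. (2025). Without a regret constraint, Kandiros et al. (2026) develop a minimax theory for network experiments. Sudijono et al. (2026) find the sharp minimax risk of two-arm experiments without interference.

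**Trade-off between inference and regret.** Simchi-Levi and Wang (2023) established the inverse-square-root law between error and regret for stochastic bandits. Ma et al. (2026) extend it to confidence intervals and general action spaces, up to constants. Sahu and Wells (2026) treat current effects under smooth drift, with matching rates. Qin and Russo (2024) obtain sharp constants for a different pair of objectives, regret and best-arm identification, in stochastic bandits. To our knowledge, no exact constant was known for the design-based problem.

**Techniques we build on.** Adding forced exploration to a base algorithm follows the Mixture Adaptive Design (MAD) of Liang and Bojinov (2023). Our estimator is the augmented inverse probability weighted estimator (Robins et al., 1994). Dai et al. (2023) and Chen et al. (2025) learn assignment probabilities online to reduce design-based variance. Our exploration rule uses the tracking forecast of Mannor et al. (2007), who showed that a moving average is weakly calibrated on all binary sequences.

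Non-asymptotic CSs of iterated-logarithm width for time-averaged effects appear in Howard et al. (2021) and Waudby-Smith et al. (2024), and we use their stitching method. The necessity of the iterated logarithm goes back to Farrell (1964). Our contribution on CSs is the optimal width under a regret budget.

## 3 Preliminaries

### 3.1 Basic framework: adversarial `MAB-N`

There are $N$ units and a finite treatment set $\mathcal K$. An instance $\nu$ is a fixed array of outcomes $Y_{i,t}(A)\in[0,1]$, indexed by unit $i$, round $t\ge1$ and assignment $A\in\mathcal K^N$.

An exposure mapping sends each assignment to a vector of exposures. Together with a clustering, it determines a set $\mathcal U_{\mathcal E}$ of permitted exposure vectors, the *exposure super arms*. We call them arms and label them $1,\dots,M$, where $M=|\mathcal U_{\mathcal E}|\ge2$. Each arm $a$ has a known distribution $\mathbb P(\cdot\mid a)$ on the assignments with exposure vector $a$.

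In round $t$ the learner selects an arm $S_t$, draws $A_t\sim\mathbb P(\cdot\mid S_t)$ and observes every $Y_{i,t}(A_t)$. Its loss is
$$L_t=1-\frac1N\sum_iY_{i,t}(A_t).$$
We may suppose that an assignment is drawn independently for every arm. This defines potential losses $L_t(a)\in[0,1]$ with means $\ell_t(a)$, and $L_t=L_t(S_t)$.

Let $\mathcal F_t$ be the history through round $t$, including the learner's randomization, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The ATE between arms $a$ and $b$ is
$$\bar\tau_t(a,b)=\frac1t\sum_{s\le t}\big(\ell_s(b)-\ell_s(a)\big).$$
A *design* is a policy together with $\mathcal F_t$-measurable estimators $\hat\Delta_t(a,b)$. It is *horizon-free* if it does not depend on $T$.

### 3.2 Learning objectives

**Objective 1: Regret minimization.** The regret is $\mathcal R_\nu(T)=\mathbb E\sum_{t\le T}L_t-\min_a\sum_{t\le T}\ell_t(a)$. We write $\mathcal R^*(T)=\sup_\nu\mathcal R_\nu(T)$.

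**Objective 2: Continual inference.** A $(1-\delta)$ CS of radius $(w_t)$ consists of deterministic numbers $w_t$ and $\mathcal F_t$-measurable centers $z_t(a,b)$ such that, for every instance and pair,
$$\mathbb P\big(\forall t\ge1:\ |z_t(a,b)-\bar\tau_t(a,b)|\le w_t\big)\ge1-\delta .$$
For intervals of data-dependent length, $w_t$ is the worst-case half-width.

**Objective 3: ATE estimation.** The error is $e_\nu(T)=\max_{a,b}\mathbb E|\hat\Delta_T(a,b)-\bar\tau_T(a,b)|$. We write $e^*(T)=\sup_\nu e_\nu(T)$.

Throughout,
$$d=\min\{2,M-1\},\qquad \kappa_M=\frac4{27}\,d\,(M-1).$$

## 4 Pareto optimality results

We begin with a known horizon. Let $F(T,B)$ be the infimum of $e^*(T)$ over all designs with $\mathcal R^*(T)\le B$.

**Theorem 4.1 (Exact frontier).** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Suppose $C\sqrt{MT}\le B\le T$, and if $M=2$ suppose also $B\le T/C$. Then*
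$$1-\varepsilon\ \le\ \frac{F(T,B)}{\sqrt{\frac2\pi\max\big\{\frac{\kappa_M}{B},\frac M{2T}\big\}}}\ \le\ 1+\varepsilon .$$

For $T\ge M$, every design has worst-case regret of order at least $\sqrt{MT}$ (Auer et al., 2002). The range of budgets therefore starts within a constant factor of the smallest feasible one.

For $M\ge3$ the frontier becomes flat at $B=\frac{16}{27}\cdot\frac{M-1}MT$. Uniform sampling has worst-case regret $\frac{M-1}MT$. A fraction $11/27$ of this can thus be saved with no first-order loss of minimax accuracy.

The same constant governs the criterion of Wang et al. (2025), in which regret and error are evaluated on the same instance.

**Proposition 4.2.** *Fix $M\ge3$. Among sequences of designs with $e^*(T)=O(\log^{-2}T)$,*
$$\min\ \liminf_{T\to\infty}\ \sup_\nu\sqrt{\mathcal R_\nu(T)_+}\;e_\nu(T)=\sqrt{\frac{16(M-1)}{27\pi}} .$$

We next turn to an unknown horizon.

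**Theorem 4.3 (Exact horizon-free frontier).** *Fix $M\ge2$, $\alpha\in(0,\frac12)$ and $r>0$. Let $\mathcal D$ be the class of horizon-free designs with $\limsup_T\mathcal R^*(T)/T^{1-\alpha}\le r$, and put*
$$\sigma^2=\frac{\kappa_M}{(1-\alpha^2)\,r}.$$

*(i) **(Estimation error)***
$$\min_{\mathcal D}\ \limsup_{T\to\infty}\ T^{(1-\alpha)/2}e^*(T)=\sqrt{2/\pi}\;\sigma .$$

*(ii) **(CS width)** For every $\delta\in(0,1)$, with the infimum over designs in $\mathcal D$ and their $(1-\delta)$ CSs,*
$$\inf\ \limsup_{t\to\infty}\ \frac{t^{(1-\alpha)/2}\,w_t}{\sqrt{2\log\log t}}=\sqrt{1-\delta}\;\sigma .$$

The factor $\sqrt{1-\delta}$ arises because regret is an expectation: a design may abandon inference with probability just below $\delta$. Without this device, our algorithm attains $\sigma$ for every $\delta$.

**The sketch of proof.** Let one arm have zero loss, and let the others have Bernoulli losses with means near $\mu$. The regret is then the expected number of observed losses. After $K$ losses have been observed on an arm, its mean has posterior variance about $\mu^2(1-\mu)/K$, as in inverse binomial sampling (Haldane, 1945). The numerator is largest at $\mu=2/3$, where it equals $4/27$.

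For an unknown horizon, we redraw the means on geometrically growing blocks, so that each block must be sampled separately. A weighted Cauchy–Schwarz inequality across blocks produces the factor $1/(1-\alpha^2)$. The conditional Borel–Cantelli lemma then turns this variance bound into a bound on CS width. Appendices B and C prove the lower bounds, and Theorem 5.3 supplies the upper bounds.

Uniform exploration does not reach these frontiers.

**Proposition 4.4 (MAD is suboptimal).** *Fix $M\ge2$. Suppose that in round $t$ a design plays a uniformly random arm with deterministic probability $\lambda_t$, and otherwise draws from an $\mathcal F_{t-1}$-measurable distribution $q_t$. Assume that $\Lambda_T=\sum_{t\le T}\lambda_t\to\infty$, that $\Lambda_T=o(T)$, and that*
$$\sup_\nu\max_a\mathbb E\sum_{t\le T}\big(\langle q_t,\ell_t\rangle-\ell_t(a)\big)=o(\Lambda_T).$$
*Then, for any estimator,*
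$$\liminf_{T\to\infty}\ \mathcal R^*(T)\,e^*(T)^2\ \ge\ \frac{27}{16}\cdot\frac{2\kappa_M}\pi .$$

This is the regime in which `EXP3-N-CS` is analyzed for $0<\alpha<\frac12$. Since $1/(1-\alpha^2)<4/3<27/16$, our horizon-free design beats every such mixture, including those that know $T$.

Two boundary cases are not settled here. We do not determine the constant when $B$ is a fixed multiple of $\sqrt{MT}$, or when $M=2$ and $B$ is a fixed multiple of $T$.

## 5 Confidence Sequence and Main Algorithm

### 5.1 Tracked exploration and the CS

The lower bound suggests fixing the *loss* spent on each arm per round, and letting the number of plays vary. A *schedule* is a nonincreasing deterministic sequence $\rho_t\in(0,\frac{16}{27M}]$ for which $n_t=t\rho_t$ is nondecreasing. Put
$$\gamma_t=\min\{1,n_t^{-1/2}\},\qquad h(m)=\max\{m,16/27\}.$$

**Definition 5.1 (Tracked exploration).** Let $q_t$ be an $\mathcal F_{t-1}$-measurable distribution supplied by a base algorithm.

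- If $M\ge3$, there are $M$ trackers, and tracker $j$ is attached to the arm $a_t(j)=j$.
- If $M=2$, there is one tracker. It is attached to the arm $a_t(1)$ with the smaller $q_t$-probability, or to arm 1 in a tie.

Tracker $j$ holds a number $m_{t,j}\in[\frac12,1]$, with $m_{1,j}=\frac23$. In round $t$, draw $X_t$ equal to $j$ with probability
$$p_{t,j}=\rho_t/h(m_{t,j})\le1/M,$$
and equal to $0$ with the remaining probability. Independently draw $\tilde S_t\sim q_t$. If $X_t=0$, play $\tilde S_t$. If $X_t=j\ne0$, play $a_t(j)$ and set
$$m_{t+1,j}=\max\big\{\tfrac12,\ m_{t,j}+\gamma_t(L_t-m_{t,j})\big\}. \tag{1}$$
Trackers that are not selected keep their values.

Let $P_t(a)=\mathbb P(S_t=a\mid\mathcal F_{t-1})$, which the learner can compute. Let $c_t(a)=m_{t,a}$ if $M\ge3$, and $c_t(a)=m_{t,1}$ if $M=2$. The estimators are
$$\hat\ell_t(a)=c_t(a)+\frac{\mathbf 1\{S_t=a\}}{P_t(a)}\big(L_t-c_t(a)\big),\qquad \hat\Delta_t(a,b)=\frac1t\sum_{s\le t}\big(\hat\ell_s(b)-\hat\ell_s(a)\big). \tag{2}$$
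Their accuracy is governed by the deterministic quantity
$$V_T=\frac{4d}{27}\sum_{t\le T}\frac1{\rho_t}+4T\,\mathbf 1\{M=2\}.$$

For $k\ge1$, let $T_k=\lfloor e^{k/\log(k+2)}\rfloor$ and $x_k=\log\big(5(k+2)\log^2(k+2)/\delta\big)$. With $k=k(t)$ the least index such that $T_k\ge t$, define
$$w_t=\frac1t\Big(\sqrt{2V_{T_k}x_k}+\frac{60\,x_k}{\rho_{T_k}}\Big). \tag{3}$$

**Theorem 5.2 (Validity of the CS).** *For every schedule and every base algorithm, the centers (2) and radii (3) form a $(1-\delta)$ CS.*

### 5.2 Main algorithm

The base algorithm is Tsallis-INF with importance-weighted estimators. We use the following guarantee (Zimmert and Seldin, 2021, Theorem 1). The algorithm is horizon-free, and against any adaptive adversary with losses in $[0,1]$, its expected loss over $T$ rounds exceeds that of any fixed arm by at most $4\sqrt{MT}+1$.

> **Algorithm 1: `Track-N-CS`**
>
> **Input:** a schedule $(\rho_t)$ and a level $\delta$. For $t=1,2,\dots$:
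> 1. Obtain $q_t$ and $\tilde S_t$ from Tsallis-INF.
> 2. Draw $X_t$ and select $S_t$ as in Definition 5.1.
> 3. Draw $A_t\sim\mathbb P(\cdot\mid S_t)$ and observe $L_t$.
> 4. If $X_t\ne0$, update tracker $X_t$ by (1).
> 5. Report $\mathbf 1\{X_t=0\}L_t$ to Tsallis-INF as the loss of $\tilde S_t$.
> 6. Output $\hat\Delta_t(a,b)\pm w_t$ for each pair $(a,b)$.

**Theorem 5.3.** *For every schedule and instance, `Track-N-CS` satisfies the following.*

*(i) **(Estimation error upper bound)** The estimators are unbiased. If $n_T\ge1$, then*
$$e_\nu(T)\le\frac{\sqrt{2V_T/\pi}}{T}+8\,n_T^{-3/4}.$$

*(ii) **(Regret upper bound)** For all $T$,*
$$\mathcal R_\nu(T)\le(M-1)\sum_{t\le T}\rho_t+5\sqrt{MT}.$$

*(iii) **(Pareto-optimality)** The constant schedule*
$$\rho_t=\min\Big\{\frac{16}{27M},\ \frac{B-5\sqrt{MT}}{(M-1)T}\Big\}$$
*attains Theorem 4.1, and with $B=T^{3/4}$ it attains Proposition 4.2. The schedule*
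$$\rho_t=\min\Big\{\frac{16}{27M},\ \frac{(1-\alpha)r}{M-1}\,t^{-\alpha}\Big\}$$
*attains Theorem 4.3(i), and gives the value $\sigma$ in Theorem 4.3(ii). With one additional initial coin toss, it comes arbitrarily close to $\sqrt{1-\delta}\,\sigma$.*

The finite-sample bounds also cover the endpoint $\alpha=\frac12$, which Wang et al. (2025) exclude. The schedule $\rho_t=\min\{\frac{16}{27M},(Mt)^{-1/2}\}$ has regret at most $7\sqrt{MT}$, error $O((M/T)^{1/4})$ for $T\ge2M$, and a valid CS. We have not optimized the constants in the lower-order terms.

## A Notations

| Symbol | Meaning |
|---|---|
| $M,\ d,\ \kappa_M$ | number of arms, $\min\{2,M-1\}$, and $4d(M-1)/27$ |
| $L_t(a),\ \ell_t(a)$ | potential loss and its mean |
| $\bar\tau_t,\ \hat\Delta_t,\ w_t$ | ATE, its estimator, CS radius |
| $\mathcal R^*,\ e^*$ | worst-case regret and error |
| $\rho_t,\ n_t,\ \gamma_t$ | schedule, $t\rho_t$, step size |
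| $m_{t,j},\ p_{t,j}$ | value and selection probability of tracker $j$ |
| $\varphi$ | standard normal density |

## B Proof of the lower bounds in Theorem 4.1 and Propositions 4.2 and 4.4

We need one fact about Beta distributions.

**Lemma B.1.** *Let $X$ be a nonzero linear combination of $n$ independent Beta variables, all of whose parameters are at least $g$. Let $s^2=\operatorname{Var}X$. For fixed $n$ and $g\to\infty$, uniformly in the coefficients, the parameters and $z\in\mathbb R$:*

*(a) $\mathbb E|X-z|\ge(1-o(1))\sqrt{2/\pi}\,s$.*

*(b) For large $g$ and $0\le x\le g^{1/8}-1$, we have $\mathbb P(|X-z|>xs)\ge6^{-n}e^{-(x+\sqrt n)^2/2}$.*

*Proof.* Let $\theta\sim\mathrm{Beta}(u,v)$ have mean $m$ and standard deviation $s_0$, and let $f$ be the density of $(\theta-m)/s_0$. Then
$$\log\frac{f(x)}{f(0)}=(u-1)\log\Big(1+\frac{s_0x}m\Big)+(v-1)\log\Big(1-\frac{s_0x}{1-m}\Big).$$
Here $\frac{s_0^2}{m^2}=\frac{v}{u(u+v+1)}\le\frac1u$ and $\frac{s_0^2}{(1-m)^2}=\frac{u}{v(u+v+1)}\le\frac1v$.

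Expand the logarithms for $|x|\le g^{1/8}$. Since $u/m=v/(1-m)$, the linear terms sum to $O(|x|g^{-1/2})$. The quadratic terms sum to $-\frac{x^2}2(1+O(1/g))$, and the remainder is $O(|x|^3g^{-1/2})$. Thus $f(x)=f(0)e^{-x^2/2+O(g^{-1/8})}$ on this interval. By Chebyshev's inequality the interval has probability $1-o(1)$, so $f/\varphi\to1$ uniformly on it.

(a) Each standardized Beta variable therefore converges to a standard normal $G$ in total variation. By independence so does $(X-\mathbb EX)/s$, uniformly in the coefficients. Among intervals of a given length, the centered one has the largest normal probability. Hence for each fixed $y$,
$$\frac{\mathbb E|X-z|}{s}\ge\int_0^y\mathbb P(|G|>x)\,dx-o(1).$$
Let $y\to\infty$.

(b) Replacing $(X,z)$ by $(-X,-z)$ if necessary, assume $z\le\mathbb EX$. Write $X-\mathbb EX=s\sum_iu_i\xi_i$, where $u_i\ge0$, $\sum u_i^2=1$, and each $\xi_i$ is a standardized Beta variable or its negative. If $xu_i<\xi_i<xu_i+1$ for every $i$, then $X-z>xs$. This event has probability at least $\prod_i\frac12\varphi(xu_i+1)$, and $\sum_i(xu_i+1)^2\le(x+\sqrt n)^2$. ∎

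We also use a form of Jensen's inequality. For $c_i\ge0$, the function $f(x)=(\sum_ic_i/x_i)^{1/2}$ is convex on the positive orthant, being the Euclidean norm of nonnegative convex functions. It is nonincreasing and homogeneous of degree $-\frac12$. Conditioning on an event $\mathcal A$ gives
$$\mathbb E[\mathbf 1_{\mathcal A}f(X)]\ge\mathbb P(\mathcal A)^{3/2}f(\mathbb E[\mathbf 1_{\mathcal A}X])\ge\mathbb P(\mathcal A)^{3/2}f(\mathbb EX). \tag{4}$$

**The prior.** Fix $\mu\in\{\frac12,\frac23\}$, a partition of time into blocks $I_j=(t_{j-1},t_j]$, and numbers $g_j>0$. Declare each arm *safe* or *random*. For a safe arm put $\theta_{a,j}=0$. For random arms draw independent variables $\theta_{a,j}\sim\mathrm{Beta}(\mu g_j,(1-\mu)g_j)$. With independent uniform variables $U_t$ on $[0,1]$, shared by all arms, set
$$\ell_t(a)=\mathbf 1\{U_t<\theta_{a,j}\}\qquad(t\in I_j).$$
Put $Y_{i,t}(A)=1-\ell_t(a)$ for all $i$ whenever $A$ has exposure vector $a$, and $Y_{i,t}(A)=0$ for all remaining $A$. This defines a random instance on any network. Round $t$ reveals only $\ell_t(S_t)$ about it. In Appendices B and C, probabilities include the draw of the instance.

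For a random arm $a$, let $N_{a,j}$ be its number of plays in $I_j$, and define
$$K_{a,j}=\mu g_j+\sum_{t\in I_j}\mathbf 1\{S_t=a\}L_t,\qquad\hat\theta_{a,j}=\frac{K_{a,j}}{g_j+N_{a,j}}.$$
Given $\theta$, the past and $S_t=a$, the observed loss is Bernoulli$(\theta_{a,j})$. The likelihood therefore factorizes, and the parameters are independent given the history. Once block $j$ has ended, $\theta_{a,j}$ has posterior $\mathrm{Beta}(K_{a,j},g_j+N_{a,j}-K_{a,j})$. Both parameters are at least $g_j/3$.

Call $(a,j)$ *typical* if $|\hat\theta_{a,j}-\mu|\le g_j^{-1/4}$. The posterior mean of $\theta_{a,j}$ is a martingale that moves only when $a$ is played in $I_j$, and by at most $1/(g_j+i)$ at the $i$-th such play. The squares of these bounds sum to at most $1/g_j$. By Azuma's inequality,
$$\mathbb P\big((a,j)\text{ is not typical}\big)\le2e^{-\sqrt{g_j}/2}. \tag{5}$$
For typical $(a,j)$ and $g_j\to\infty$, the posterior variance satisfies
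$$v_{a,j}=\frac{\hat\theta_{a,j}^2(1-\hat\theta_{a,j})}{K_{a,j}+\hat\theta_{a,j}}\ge(1-o(1))\frac{\mu^2(1-\mu)}{K_{a,j}}. \tag{6}$$

For a pair $(a,b)$, let $\Theta_t=\sum_{s\le t}(\theta_{b,j(s)}-\theta_{a,j(s)})$, where $s\in I_{j(s)}$. Given $\theta$, the differences $\ell_s(b)-\ell_s(a)$ are independent. Because $U_s$ is shared, each is nonzero with probability $|\theta_{b,j(s)}-\theta_{a,j(s)}|$. Hence
$$\mathbb E\big(t\bar\tau_t(a,b)-\Theta_t\big)^2\le\sum_{s\le t}\mathbb E|\theta_{b,j(s)}-\theta_{a,j(s)}|\le t. \tag{7}$$

**A single block.** For the rest of this appendix, take one block of length $T$ and drop the index $j$. For a pair of arms, let $P$ be the set of its random members. Let $K_P=\sum_{a\in P}K_a$, and let $\mathcal A$ be the event that all members of $P$ are typical.

Apply Lemma B.1(a) to $\Theta_T/T$ given $\mathcal F_T$. Using (6), (7) and $\sum_{a\in P}1/K_a\ge|P|^2/K_P$, we obtain
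$$\mathbb E\,e_\nu(T)\ge(1-o(1))\,|P|\sqrt{\tfrac2\pi\mu^2(1-\mu)}\ \mathbb E\big[\mathbf 1_{\mathcal A}K_P^{-1/2}\big]-\eta. \tag{8}$$
The $o(1)$ term depends only on $g$. We may take $\eta=T^{-1/2}$ if $|P|=1$. If $|P|=2$, then $\mathbb E|\theta_a-\theta_b|\le g^{-1/2}$, so we may take $\eta=g^{-1/4}T^{-1/2}$.

Suppose that arm $M$ is safe and the others are random. The regret is then the expected total loss, so
$$\mathbb E\Big[\sum_{a<M}K_a\,\Big|\,\nu\Big]\le\mathcal R_\nu(T)+Mg. \tag{9}$$
Let $P$ consist of the $d$ random arms with the smallest $\mathbb EK_a$. If $M=2$, complete the pair with the safe arm. Then (4), (5), (8) and (9) give
$$e^*(T)\ge(1-o(1))\sqrt{\frac2\pi\cdot\frac{\mu^2(1-\mu)\,d(M-1)}{\mathbb E\mathcal R_\nu(T)+Mg}}-\eta. \tag{10}$$

*Proof of Theorem 4.1, lower bound.* The hypotheses imply $T\ge B\ge C^2M$. Take $g=\sqrt{B/M}\ge C$. All $o(1)$ terms in this proof vanish uniformly as $C\to\infty$.

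Apply (10) with $\mu=\frac23$. We have $Mg=o(B)$, and $\eta=o(B^{-1/2})$ both for $M=2$ and for $M\ge3$. Therefore
$$e^*(T)\ge(1-o(1))\sqrt{2\kappa_M/(\pi B)}.$$

Next let all arms be random, with $\mu=\frac12$. Some pair has $\mathbb E(N_a+N_b)\le2T/M$. For this pair,
$$\mathbb E[\mathbf 1_{\mathcal A}K_P]\le\big(\tfrac12+g^{-1/4}\big)(2g+2T/M)=(1+o(1))T/M.$$
Now (4), (5) and (8) give $e^*(T)\ge(1-o(1))\sqrt{M/(\pi T)}$. ∎

*Proof of Proposition 4.2, lower bound.* Take one safe arm, $\mu=\frac23$ and $g=\log^3T$. Since $K_P\ge1$, the bound (5) shows that deleting $\mathbf 1_{\mathcal A}$ from (8) costs $o(T^{-1/2})$. Average (8) over all pairs of random arms. By Jensen's inequality conditional on $\nu$, and by (9),
$$\mathbb E\,e_\nu(T)\ge(1-o(1))\sqrt{2\kappa_M/\pi}\ \mathbb E\big[(\mathcal R_\nu(T)+Mg)^{-1/2}\big]-o(T^{-1/2}).$$
The last term can be absorbed, because $0\le\mathcal R_\nu(T)\le T$. Hence some instance satisfies
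$$e_\nu(T)^2\big(\mathcal R_\nu(T)+Mg\big)\ge(1-o(1))\,2\kappa_M/\pi.$$
Finally, $Mg\,e^*(T)^2\to0$ and $2\kappa_M/\pi=16(M-1)/(27\pi)$. ∎

*Proof of Proposition 4.4.* The instance in which one arm has loss 0 and all others have loss 1 shows that $\mathcal R^*(T)\ge\frac{M-1}M\Lambda_T$.

Now take the prior with one safe arm, $\mu=\frac12$ and $g=\sqrt{\Lambda_T}$. The uniform rounds contribute expected loss $\frac{M-1}{2M}\Lambda_T$. By hypothesis, the other rounds contribute $o(\Lambda_T)$. Since $\Lambda_T=o(T)$, the bound (10) gives
$$e^*(T)^2\ge(1-o(1))\,\frac2\pi\cdot\frac{dM}{4\Lambda_T}.$$
Multiply the two bounds and use $d(M-1)/4=\frac{27}{16}\kappa_M$. ∎

## C Proof of the lower bounds in Theorem 4.3

Fix a design in $\mathcal D$ and an integer $J$. Put $\omega=e^{1/\sqrt J}$. Use the prior of Appendix B with one safe arm, $\mu=\frac23$, $t_0=0$, $t_j=\lfloor\omega^j\rfloor$ and $g_j=\omega^{j/4}$. Finitely many blocks may be empty, which is harmless. *Epoch* $k$ consists of the blocks with indices in $E_k=\{kJ+1,\dots,kJ+J\}$. Unless stated otherwise, limits are taken as $k\to\infty$ with $J$ fixed.

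Let $b>0$. Suppose $y_j\ge0$ and $\sum_{i\in E_k,\,i\le j}y_i\le A\omega^{jb}$ for every $j\in E_k$. Summation by parts gives
$$\sum_{j\in E_k}y_j\omega^{-jb}\le A\big(1+J(1-\omega^{-b})\big)\le A(1+b\sqrt J). \tag{11}$$
For a positive vector $x=(x_j)_{j\in E_k}$, define
$$H(x)=\sum_{j\in E_k}x_j\,\omega^{-j(1-\alpha)},\qquad Q_j(x)=\sum_{i\in E_k,\,i\le j}\frac{|I_i|^2}{x_i}.$$

**The budget bounds $H$.** For $j\in E_k$,
$$\sum_{i\in E_k,\,i\le j}\ \sum_{a<M}\mathbb EK_{a,i}\le\mathcal R^*(t_j)+MJg_j\le(r+o(1))\,\omega^{j(1-\alpha)}.$$
Apply (11) and average over arms. There is a deterministic set $P_k$ of $d$ random arms such that the vector $\mathbf K=(\sum_{a\in P_k}K_{a,j})_{j\in E_k}$ satisfies
$$\mathbb EH(\mathbf K)\le(1+o(1))\bar H,\qquad\bar H=\frac{dr}{M-1}\big(1+(1-\alpha)\sqrt J\big). \tag{12}$$
In epoch $k$ we consider the pair $P_k$, completed with the safe arm if $M=2$.

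**Small $H$ forces large variance.** By Cauchy–Schwarz and (11),
$$\Big(\sum_{j\in E_k}|I_j|\omega^{-j}\Big)^2\le H(x)\sum_{j\in E_k}\frac{|I_j|^2}{x_j}\omega^{-j(1+\alpha)}\le H(x)\big(1+(1+\alpha)\sqrt J\big)\max_{j\in E_k}\frac{Q_j(x)}{\omega^{j(1+\alpha)}}.$$
The left side tends to $J^2(1-1/\omega)^2$. Hence, uniformly in $x$,
$$\frac{4d^2}{27}\max_{j\in E_k}\frac{Q_j(x)}{t_j^{1+\alpha}}\ge(1-o(1))\,\sigma_J^2\,\frac{\bar H}{H(x)}, \tag{13}$$
where
$$\sigma_J^2=\frac{\kappa_M}r\cdot\frac{J^2(1-1/\omega)^2}{\big(1+(1-\alpha)\sqrt J\big)\big(1+(1+\alpha)\sqrt J\big)}\ \longrightarrow\ \sigma^2\quad\text{as }J\to\infty.$$

For $j\in E_k$, condition on $\mathcal F_{t_j}$ and on all parameters of earlier epochs. Then $\Theta_{t_j}$ is a constant plus a linear combination of at most $2J$ independent Beta variables. Its conditional variance
$$\mathcal V_j=\sum_{i\in E_k,\,i\le j}|I_i|^2\sum_{a\in P_k}v_{a,i}$$
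is $\mathcal F_{t_j}$-measurable. Let $\mathcal A_k$ be the event that every element of $P_k\times E_k$ is typical. By (5), $\mathbb P(\mathcal A_k)\to1$. By (6),
$$\mathcal V_j\ge(1-o(1))\,\frac{4d^2}{27}\,Q_j(\mathbf K)\quad\text{on }\mathcal A_k. \tag{14}$$

*Proof of Claim (i).* Choose $j\in E_k$ attaining the maximum in (13) for $x=\mathbb E\mathbf K$. Lemma B.1(a), (14), (4) and (12) give
$$\mathbb E\big|t_j\hat\Delta_{t_j}-\Theta_{t_j}\big|\ge(1-o(1))\sqrt{2/\pi}\;\mathbb E\sqrt{\mathcal V_j}\ge(1-o(1))\sqrt{2/\pi}\;\sigma_J\,t_j^{(1+\alpha)/2}.$$
By (7), replacing $\Theta_{t_j}$ with $t_j\bar\tau_{t_j}$ costs at most $\sqrt{t_j}$. This is negligible because $\alpha>0$. Let $k\to\infty$ and then $J\to\infty$. ∎

*Proof of Claim (ii).* Suppose some $(1-\delta)$ CS has limit superior below $\sqrt{1-\delta}\,\sigma$. Then we can choose $J$, $\delta'\in(\delta,1)$, $\varepsilon\in(0,1)$ and $s>0$ such that $s^2<(1-\delta')\sigma_J^2$ and
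$$t^2w_t^2\le(2-2\varepsilon)\,s^2\,t^{1+\alpha}\log\log t\quad\text{for all large }t. \tag{15}$$

*Step 1: many epochs are hard.* Call epoch $k$ *hard* if $\mathcal V_j\ge s^2t_j^{1+\alpha}$ for some $j\in E_k$. By Markov's inequality, $H(\mathbf K)\le\mathbb EH(\mathbf K)/(1-\delta')$ with probability at least $\delta'$. So (12)–(14) imply $\liminf_k\mathbb P(k\text{ is hard})\ge\delta'$.

There are finitely many pairs. Hence there is a set $\mathcal S$ of epochs that share one pair and satisfy $\sum_{k\in\mathcal S}1/k=\infty$. Consider the ratio
$$\frac{\sum_{k\in\mathcal S,\,k\le n}\mathbf 1\{k\text{ is hard}\}/k}{\sum_{k\in\mathcal S,\,k\le n}1/k}\in[0,1].$$
As $n\to\infty$, its expectation has limit inferior at least $\delta'$. The ratio tends to zero whenever the numerator stays bounded. Therefore
$$\mathbb P\Big(\sum_{k\in\mathcal S}\mathbf 1\{k\text{ is hard}\}/k=\infty\Big)\ge\delta'. \tag{16}$$

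*Step 2: hard epochs cause large errors.* In a hard epoch, let $u_k=t_j$ for the first $j$ with $\mathcal V_j\ge s^2t_j^{1+\alpha}$. Otherwise let $u_k$ be the last round of the epoch. This is a stopping time. Let $\mathcal G_k$ be generated by $\mathcal F_{u_k}$ and the parameters of earlier epochs. These $\sigma$-fields increase with $k$, and hardness of epoch $k$ is $\mathcal G_k$-measurable. Define
$$B_k=\Big\{k\text{ is hard and }|z_{u_k}-\Theta_{u_k}/u_k|>s\sqrt{(2-\varepsilon)\,u_k^{\alpha-1}\log k}\Big\}\in\mathcal G_{k+1}.$$

On each event $\{u_k=t_j\}\in\mathcal F_{t_j}$, apply Lemma B.1(b) with $x=\sqrt{(2-\varepsilon)\log k}$. This is allowed because $g_j$ grows exponentially in $k$. For large $k$, on the event that $k$ is hard,
$$\mathbb P(B_k\mid\mathcal G_k)\ge6^{-2J}e^{-(x+\sqrt{2J})^2/2}\ge1/k.$$
Lévy's conditional Borel–Cantelli lemma says that, almost surely, adapted events occur infinitely often when their conditional probabilities have a divergent sum. By (16), with probability at least $\delta'$, the event $B_k$ occurs for infinitely many $k\in\mathcal S$.

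*Step 3: coverage fails.* By (7) and $\sum_jt_j^{-\alpha}<\infty$, almost surely $\bar\tau_{t_j}-\Theta_{t_j}/t_j=o(t_j^{(\alpha-1)/2})$. Also $\log\log u_k=\log k+O(1)$. Comparing with (15), almost surely $B_k$ implies $|z_{u_k}-\bar\tau_{u_k}|>w_{u_k}$ for all large $k$.

Thus one fixed pair is miscovered with probability at least $\delta'>\delta$ under the prior. This contradicts validity on every instance. ∎

## D Proof of Theorem 5.2

Fix an instance, a pair $a\ne b$ and a time $T$. Write $n=n_T$ and $\beta=1/\rho_T$, so that $T=n\beta$. Let
$$Z_t=t\big(\hat\Delta_t(a,b)-\bar\tau_t(a,b)\big),\qquad W_t=\sum_{s\le t}\mathbb E_{s-1}(Z_s-Z_{s-1})^2,$$
with $Z_0=0$. We use twice the following consequence of summation by parts. If $0\le y_t\le\bar y$ and the weights $b_t>0$ are nondecreasing, then
$$\sum_{t\le T}b_t(y_t-y_{t+1})\le b_T\,\bar y. \tag{17}$$

The next lemma shows that tracking attains the constant $4/27$ on every sequence of outcomes.

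**Lemma D.1.** *The process $(Z_t)_{t\le T}$ is a martingale with increments bounded by $3\beta$. We have $W_T\le4n\beta^2$ and $\frac2{27}n\beta^2\le V_T\le2n\beta^2$. If $n\ge1$, then*
$$W_T\le V_T+\beta^2\big(17\sqrt n+\Gamma_T\big),$$
*where $\Gamma$ is a martingale started at 0, with increments bounded by 2 and predictable variation at most $4n$.*

*Proof.* An arm to which a tracker is attached has $P_t\ge p_{t,j}\ge\rho_t$. When $M=2$, the other arm has $P_t\ge\frac14\ge\rho_t/2$. The increment of $Z$ is $\xi_t-\mathbb E_{t-1}\xi_t$, where
$$\xi_t=\frac{\mathbf 1\{S_t=b\}}{P_t(b)}\big(L_t-c_t(b)\big)-\frac{\mathbf 1\{S_t=a\}}{P_t(a)}\big(L_t-c_t(a)\big).$$
At most one term is nonzero, so $|\xi_t|\le2\beta$. Also $|\mathbb E_{t-1}\xi_t|\le2\le\beta$. This bounds the increments. Moreover,
$$W_t-W_{t-1}\le\mathbb E_{t-1}\xi_t^2=\sum_{u\in\{a,b\}}\frac{\mathbb E_{t-1}\big(L_t(u)-c_t(u)\big)^2}{P_t(u)}\le4\beta, \tag{18}$$
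so $W_T\le4n\beta^2$. The bounds on $V_T$ follow from $t/n\le1/\rho_t\le\beta$ and $\beta\ge27/8$.

Exactly $d$ of the two terms in (18) belong to arms with a tracker. When $M=2$, the remaining term is at most 4. Consider a term with tracker $j$, and write $m=m_{t,j}$ and $p=p_{t,j}$. For $L\in[0,1]$, the inequality $L^2\le L$ gives
$$(L-m)^2\le m(1-m)+(2m-1)(m-L).$$
Since $m^2(1-m)\le\frac4{27}$ and $\frac{16}{27}m(1-m)\le\frac4{27}$, we have $h(m)\,m(1-m)\le\frac4{27}$.

Define the potential
$$\Phi(y)=\int_0^yh(u)^2(2u-1)_+\,du\qquad(0\le y\le1).$$
As $\mathbb P(X_t=j\mid\mathcal F_{t-1})=p$ and $(2m-1)/p^2=\Phi'(m)/\rho_t^2$, the term under consideration is at most
$$\frac4{27\rho_t}+\mathbb E_{t-1}\Big[\frac{\mathbf 1\{X_t=j\}}{\rho_t^2}\,\Phi'(m)(m-L_t)\Big]. \tag{19}$$

We have $0\le\Phi\le\frac14$ and $0\le\Phi'\le1$, and $\Phi'$ is 4-Lipschitz. Since $\Phi$ vanishes on $[0,\frac12]$, the truncation in (1) does not change its value. So when $X_t=j$,
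$$\Phi(m_{t+1,j})=\Phi\big(m+\gamma_t(L_t-m)\big)\le\Phi(m)-\gamma_t\Phi'(m)(m-L_t)+2\gamma_t^2 .$$
Using $p\le2\rho_t$, we see that (19) is at most
$$\frac4{27\rho_t}+\frac{4\gamma_t}{\rho_t}+\mathbb E_{t-1}\zeta_{t,j},\qquad\text{where}\quad\zeta_{t,j}=\frac{\Phi(m_{t,j})-\Phi(m_{t+1,j})}{\gamma_t\rho_t^2}.$$

Let $\zeta_t$ be the sum of $\zeta_{t,j}$ over the $d$ trackers, and put $\Gamma_t=\beta^{-2}\sum_{s\le t}(\mathbb E_{s-1}\zeta_s-\zeta_s)$. Summing over rounds,
$$W_T\le V_T+8\sum_{t\le T}\frac{\gamma_t}{\rho_t}+\sum_{t\le T}\zeta_t+\beta^2\Gamma_T .$$
Here $\sum_t\gamma_t/\rho_t\le\beta^{3/2}\sum_tt^{-1/2}\le2\beta^2\sqrt n$. For $n\ge1$, inequality (17) gives $\sum_t\zeta_t\le\frac12\beta^2\sqrt n$.

Finally, at most one tracker moves in a round, and by at most $\gamma_t$. So $|\zeta_t|\le\rho_t^{-2}$, and $\zeta_t\ne0$ with conditional probability at most $4\rho_t$. The increments of $\Gamma$ are therefore bounded by 2. Their conditional variances are at most $4/\beta$, and $4T/\beta=4n$. ∎

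*Proof of Theorem 5.2.* We use Freedman's (1975) inequality. A martingale $Z$ started at 0, with increments bounded by $c$ and predictable variation $W$, satisfies
$$\mathbb P\big(\exists t:\ Z_t\ge\sqrt{2vx}+\tfrac23cx\ \text{ and }\ W_t\le v\big)\le e^{-x}\qquad(v,x>0).$$

Let $x\ge1$ and $v=(\sqrt{V_T}+39\beta\sqrt x)^2$. If $n<1$, then $W_T\le4\beta^2\le v$. If $n\ge1$, apply Freedman's inequality to $\Gamma$. With probability at least $1-e^{-x}$,
$$W_T\le V_T+\beta^2\big(20\sqrt{nx}+2x\big)\le v,$$
where the last step uses $V_T\ge\frac2{27}n\beta^2$ and $78\sqrt{2/27}>20$.

Applying Freedman's inequality to $\pm Z$, and using $39\sqrt2+2<60$, we get
$$\mathbb P\Big(\max_{t\le T}|Z_t|>\sqrt{2V_Tx}+60\beta x\Big)\le3e^{-x}.$$
Take $(T,x)=(T_k,x_k)$, noting that $x_k\ge1$, and sum over $k$. The total failure probability is at most
$$\frac{3\delta}5\sum_{k\ge1}\frac1{(k+2)\log^2(k+2)}\le\frac{3\delta}{5\log2}<\delta .\qquad∎$$

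## E Proof of Theorem 5.3

The factor $\sqrt{2/\pi}$ comes from a one-sided version of Lindeberg's replacement argument. It needs no lower bound on the variance.

**Lemma E.1.** *Let $Z$ be a martingale started at 0, with increments bounded by $c$ and predictable variation $W$. For every $V>0$,*
$$\mathbb E|Z_T|\le\sqrt{2V/\pi}+c^{1/2}V^{1/4}+\big(\mathbb E(W_T-V)_++c^2\big)^{1/2}.$$

*Proof.* Let $Z'$ keep only the increments of $Z$ at times with $W_t\le V$. This condition is predictable, so $Z'$ is a martingale. Its predictable variation satisfies $W'_T\le V$, and
$$\mathbb E(Z_T-Z'_T)^2=\mathbb E(W_T-W'_T)\le\mathbb E(W_T-V)_++c^2 .$$

Let $\Psi(z,v)=\mathbb E|z+\sqrt v\,G|$ with $G$ standard normal. Then $|\partial_z^3\Psi|=2|\varphi'(z/\sqrt v)|/v\le1/(2v)$. Suppose $D$ has mean 0 and variance $s$, and $|D|\le c$. Compare the second-order Taylor expansions for $D$ and for $\sqrt s\,G$. Since $\mathbb E|G|^3<2$ and $\sqrt s\le c$,
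$$\mathbb E\Psi(z+D,v)\le\Psi(z,v+s)+\frac{cs+2s^{3/2}}{12v}\le\Psi(z,v+s)+\frac{cs}{4v}.$$

Put $u=c^{1/2}V^{3/4}$ and $v_t=V+u-W'_t$, which is predictable and at least $u$. Applying the last inequality conditionally in each round gives
$$\mathbb E|Z'_T|\le\mathbb E\Psi(Z'_T,v_T)\le\sqrt{2(V+u)/\pi}+\frac{cV}{4u}\le\sqrt{2V/\pi}+c^{1/2}V^{1/4}.$$
The triangle inequality completes the proof. ∎

*Proof of Claim (i).* Unbiasedness holds because $Z$ is a martingale. Lemma D.1 gives $\mathbb E|\Gamma_T|\le2\sqrt n$, and hence $\mathbb E(W_T-V_T)_+\le19\beta^2\sqrt n$. Apply Lemma E.1 with $c=3\beta$ and $V=V_T\le2n\beta^2$:
$$\mathbb E|Z_T|\le\sqrt{2V_T/\pi}+\big(2^{1/4}\sqrt3+\sqrt{28}\big)\beta n^{1/4}\le\sqrt{2V_T/\pi}+8\beta n^{1/4}.$$
Divide by $T=n\beta$. ∎

*Proof of Claim (ii).* If $T<M$, the regret is at most $T\le\sqrt{MT}$. Assume $T\ge M$, and let $a^*$ be a best arm. Then
$$\mathcal R_\nu(T)=\mathbb E\sum_{t\le T}\mathbf 1\{X_t=0\}\big(L_t-L_t(a^*)\big)+\sum_j\mathbb E\sum_{t\le T}\mathbf 1\{X_t=j\}\big(L_t-L_t(a^*)\big).$$
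Tsallis-INF faces the loss vectors $\mathbf 1\{X_t=0\}L_t(\cdot)\in[0,1]^M$. Given the past, these are independent of $\tilde S_t$. So the first term is at most $4\sqrt{MT}+1$.

At most $M-1$ trackers contribute to the second term. Indeed, for $M\ge3$ the summand with $j=a^*$ vanishes, and for $M=2$ there is only one tracker. For each tracker, (1) implies
$$\mathbf 1\{X_t=j\}L_t\le\mathbf 1\{X_t=j\}\,m_{t,j}+\frac{m_{t+1,j}-m_{t,j}}{\gamma_t}.$$
The first term on the right has conditional mean $p_{t,j}m_{t,j}\le\rho_t$. By (17) with $y_t=1-m_{t,j}$, the second terms sum to at most $\frac1{2\gamma_T}\le\frac12\sqrt{T/M}$. Since $L_t(a^*)\ge0$,
$$\mathcal R_\nu(T)\le(M-1)\sum_{t\le T}\rho_t+\tfrac92\sqrt{MT}+1.$$
The claim follows because $\sqrt{MT}\ge2$. ∎

*Proof of Claim (iii).* By Lemma D.1, $V_T/T^2\ge2/(27n_T)$. Claim (i) therefore reads
$$e^*(T)\le\big(1+O(n_T^{-1/4})\big)\frac{\sqrt{2V_T/\pi}}T, \tag{20}$$
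with an absolute implied constant.

*Known horizon.* Let $C\ge10$ and $B'=B-5\sqrt{MT}\ge(1-5/C)B$. Claim (ii) gives $\mathcal R^*(T)\le B$. Since $T\ge B\ge C^2M$, we have $n_T\ge C^2/2$. Furthermore,
$$\frac{V_T}{T^2}=\max\Big\{\frac{\kappa_M}{B'},\frac M{2T}\Big\}\quad(M\ge3),\qquad\qquad\frac{V_T}{T^2}=\frac{\kappa_2}{B'}+\frac4T\le\frac{\kappa_2}{B'}+\frac4{CB}\quad(M=2).$$
For large $C$, the bound (20) gives the upper bound in Theorem 4.1.

With $M\ge3$ fixed and $B=T^{3/4}$, we get $e^*(T)=O(T^{-3/8})$ and $\mathcal R^*(T)\,e^*(T)^2\le(1+o(1))\,2\kappa_M/\pi$. This is the upper bound in Proposition 4.2.

*Unknown horizon.* For the second schedule, Claim (ii) gives $\mathcal R^*(T)\le rT^{1-\alpha}+5\sqrt{MT}$. Since $\alpha<\frac12$, the design lies in $\mathcal D$. Since $\alpha>0$,
$$V_T\sim\frac{4d}{27}\cdot\frac{M-1}{(1-\alpha)r}\cdot\frac{T^{1+\alpha}}{1+\alpha}=\sigma^2T^{1+\alpha}.$$
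Together with (20), this gives the upper bound in Theorem 4.3(i).

For the CS, we have $T_{k(t)}/t\to1$ and $x_{k(t)}\sim\log k(t)\sim\log\log t$. The second term of (3) contributes $O(t^{\alpha-1}\log\log t)$, which is of lower order. Hence
$$w_t\sim\sigma\,t^{(\alpha-1)/2}\sqrt{2\log\log t}.$$

Finally, fix $\delta'\in(0,\delta)$. With probability $\delta'$, run Tsallis-INF alone and report arbitrary centers. Otherwise run `Track-N-CS` with $r/(1-\delta')$ in place of $r$ and $\delta-\delta'$ in place of $\delta$. Use the radii of the second branch in both cases. The resulting design lies in $\mathcal D$, has coverage at least $1-\delta$, and has width constant $\sqrt{1-\delta'}\,\sigma$. Letting $\delta'\uparrow\delta$ gives the upper bound in Theorem 4.3(ii). ∎
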